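\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thmm}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bb}{\beta_{\rm b}}
\newcommand{\Bs}{\beta_{\rm s}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[The Cost of Keeping the Same Partner]{Round-Trip Pairs Trading with Many Stocks: The Cost of Keeping the Same Partner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much a pairs trader loses by fixing the pairs in advance. There are $d$ stocks following geometric Brownian motions. At most one share of each may be bought and one sold, and every purchase must be offset at once by a sale. Suppose that the stocks have equal initial prices and a common return rate, and that trading is free of cost. We prove that, for every covariance matrix, a weighted portfolio of round trips in fixed pairs earns at least $1/\sqrt2$ of the optimal reward, and that no larger constant holds for all $d$. In a large symmetric market, the freedom to change partners is asymptotically equivalent to doubling the variance. For unrestricted parameters, the exact worst-case ratio of the two rewards is $2-2/d$ without transaction costs and $d-1$ under any positive proportional cost.
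\end{abstract}

\maketitle

\section{Introduction}

This paper studies round-trip pairs trading when more than two stocks are available. In a round trip, one stock is bought against another, and the position is later unwound against the same partner. In practice the partners are chosen before trading starts \cite{Gatev}. Optimal rules for a given pair are known under mean reversion \cite{NP,SZ} and under geometric Brownian motions \cite{TZZ}. In the latter model, Crawford Das, Tie and Zhang \cite{CTZ} solved the problem of a single round trip that may begin on either side. Their formulas show that the value of the flat position is the sum of the values of the long and short positions, so the two halves of the round trip do not interact. Why, then, should the two halves involve the same two stocks? A trader could buy a stock against one partner and sell it against another, choosing each partner after seeing the prices. We determine how much this freedom can be worth.

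Let $V$ be the optimal reward when partners may change, and let $P$ be the reward of the best weighted portfolio of fixed pairs. Our main result, Theorem~\ref{main}, concerns stocks with initial price one and a common return rate. Without transaction costs it gives $V\le\sqrt2\,P$, for any number of stocks and any covariance matrix. Costs contribute an additive term. Theorem~\ref{large} solves the symmetric one-factor market as the number of stocks tends to infinity, and shows that $\sqrt2$ is sharp. For unequal return rates and equal initial prices, Theorem~\ref{hyp} gives nearly the same constant, with disjoint pairs, provided that $d$ is even and the no-trade bands of \cite{CTZ} are narrow. It rests on the observation that the width of such a band is a distance in hyperbolic space. Theorem~\ref{worst} gives the exact worst case over all parameters.

Graph matchings have been used to select pairs \cite{QZ}, but we know of no earlier comparison of fixed pairs with an optimal dynamic choice of partners. The closest mathematical work compares maximum matchings with minimum stars \cite{FM}. Huemer et al.\ \cite{HPSS} in the plane, and Pirahmad, Polyanskii and Vasilevskii \cite{PPV} in every dimension, proved that equally many red and blue points can be matched so that the balls having the edges as diameters share a point. Such a point yields a factor $\sqrt2$ for Euclidean lengths \cite{Bereg}. We build on this idea. Since the value of a round trip is not a Euclidean length, we need a matching with a further separation property (Lemma~\ref{sep}) and a Pythagorean inequality for the values themselves (Lemma~\ref{pyth}).

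\section{Problem Formulation}

Consider $d\ge2$ stocks with prices
\[
dX^i_t=X^i_t(\mu_i\,dt+\sigma_i\cdot dW_t),\qquad X^i_0=x_i>0,
\]
where $W$ is a standard Brownian motion in $\R^m$ with its usual filtration and $\sigma_i\in\R^m$. Let $\rho$ be the discount rate. As in \cite{CTZ}, we assume throughout that $q_i=\rho-\mu_i>0$. A \emph{discounted price} with parameters $(x,\sigma,q)$, where $x,q>0$, is the process
\[
S_t=x\exp\big(\sigma\cdot W_t-\tfrac12|\sigma|^2t-qt\big).
\]
Thus $S^i_t=e^{-\rho t}X^i_t$ has parameters $(x_i,\sigma_i,q_i)$. The condition $x_i=1$, when imposed, means that one share stands for one dollar's worth of the stock at time zero. Let $K\in[0,1)$ be the proportional cost, and put $\Bb=1+K$ and $\Bs=1-K$.

A \emph{strategy} consists of cumulative sales $L^i$ and cumulative purchases $M^i$. These processes are adapted, right-continuous and nondecreasing, vanish at time $0-$, and satisfy
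\begin{equation}\label{bal}
L^i_t\le1,\qquad M^i_t\le1,\qquad \sum_iL^i_t=\sum_iM^i_t\qquad(t\ge0).
\end{equation}
The reward and the value are
\[
J(L,M)=\sum_i\E\int_{[0,\infty)}S^i_t\,(\Bs\,dL^i_t-\Bb\,dM^i_t),\qquad V(K)=\sup_{L,M}J(L,M).
\]

For two discounted prices, define
\[
U(S,S')=\sup_\tau\E\big[(S_\tau-S'_\tau)\mathbb I_{\{\tau<\infty\}}\big],\qquad D(S,S')=U(S,S')+U(S',S).
\]
A round trip in the sense of \cite[Section 7]{CTZ} consists of at most one exchange in each direction, in either order. Any two stopping times define such a round trip, with the earlier one opening it. Its value for the pair $i\ne j$ is therefore
\[
R_{ij}(K)=U(\Bs S^i,\Bb S^j)+U(\Bs S^j,\Bb S^i).
\]
This is the function $V_0$ of \cite[Theorems 2 and 3]{CTZ}.

A \emph{portfolio of pairs} assigns $\omega_{ij}=\omega_{ji}\ge0$ shares to the round trip in each pair, subject to $\sum_{j\ne i}\omega_{ij}\le1$ for all $i$. Let
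\[
P(K)=\max_\omega\sum_{i<j}\omega_{ij}R_{ij}(K).
\]
Every such portfolio satisfies \eqref{bal}, so $P(K)\le V(K)$. The maximum is attained with weights in $\{0,\frac12,1\}$ \cite{Bal}, so no stock needs to belong to more than two pairs.

\section{Properties of the Value Functions}

We first recall the perpetual exchange option \cite{GS,MS}; see also \cite[Section 4]{CTZ}. Let $S$ and $S'$ have parameters $(x,\sigma,q)$ and $(x',\sigma',q')$, and put $\lambda=|\sigma-\sigma'|^2/2$.

\begin{lemm}\label{exch}
Suppose that $\lambda>0$. Let $\delta>1$ solve
\begin{equation}\label{delta}
\lambda\delta(\delta-1)=q\delta-q'(\delta-1),
\end{equation}
and let $f=(\delta-1)^{\delta-1}/\delta^\delta$. Then $S^\delta(S')^{1-\delta}$ is a martingale. For $a,b>0$ we have $a-b\le fa^\delta b^{1-\delta}$, with equality when $a/b=\delta/(\delta-1)$. Moreover,
\[
U(S,S')=\begin{cases}fx^\delta(x')^{1-\delta},& x/x'\le\delta/(\delta-1),\\ x-x',& x/x'\ge\delta/(\delta-1).\end{cases}
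\]
\end{lemm}

Represent $S$ by the point $(\sigma,\sqrt{2q})$ in the upper half-space model $\R^m\times(0,\infty)$ of hyperbolic space. The hyperbolic distance $r$ between $S$ and $S'$ is given by
\begin{equation}\label{cosh}
\cosh r=\frac{\lambda+q+q'}{2\sqrt{qq'}}.
\end{equation}
Define $F(0)=0$ and $F(\ell)=2\sinh(\ell/2)\exp\big(-\frac\ell2\coth\frac\ell2\big)$ for $\ell>0$. Then
\begin{equation}\label{Fprime}
\frac{F'(\ell)}{F(\ell)}=\frac{\ell}{2(\cosh\ell-1)},\qquad \lim_{\ell\to0}\frac{F(\ell)}{\ell}=\frac1e.
\end{equation}

\begin{lemm}\label{dist}
If $x=x'=1$ and $h=\frac12\log(q'/q)$, then $U(S,S')=F(r+h)$ and
\[
\frac2e\,r\,e^{-r^2/6}\le D(S,S')\le\frac2e\,r.
\]
\end{lemm}

\begin{proof}
Let $\lambda>0$ and write $e^\ell=\delta/(\delta-1)$. Then $f=F(\ell)$, and \eqref{delta} becomes
\begin{equation}\label{ell}
q(e^\ell-1)-q'(1-e^{-\ell})=\lambda.
\end{equation}
This says that $\cosh(\ell-h)=\cosh r$. Since $r>|h|$ and $\ell>0$, we get $\ell=r+h$.

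If $\lambda=0$, then $r=|h|$, and $S_t-S'_t$ is $e^{-qt}-e^{-q't}$ times a positive martingale with mean one. Hence $U=\max_{t\ge0}(e^{-qt}-e^{-q't})=F(r+h)$.

Since $1-y^2/3\le y^2/\sinh^2y\le1$, equation \eqref{Fprime} shows that the derivative of $\log(F(\ell)/\ell)$ lies in $[-\ell/12,0]$. Thus $\ell e^{-\ell^2/24}\le eF(\ell)\le\ell$. Add these bounds for $\ell=r+h$ and $\ell=r-h$, both of which lie in $[0,2r]$.
\end{proof}

In particular, the two thresholds of \cite[Theorem 2]{CTZ} satisfy
\begin{equation}\label{band}
k_2^*/k_1^*=(\Bb/\Bs)^2e^{2r}.
\end{equation}

To bound $V$, we use Lagrangian relaxation of the last constraint in \eqref{bal}. The multiplier acts as a fictitious stock against which every real stock is traded. If $L$ is adapted, right-continuous and nondecreasing, with $L_{0-}=0$ and $L\le1$, let $\tau_a=\inf\{t:L_t>a\}$. For every positive continuous process $Y$,
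\begin{equation}\label{layer}
\int_{[0,\infty)}Y_t\,dL_t=\int_0^1Y_{\tau_a}\mathbb I_{\{\tau_a<\infty\}}\,da.
\end{equation}
Hence $\E\int Y\,dL\le Y_0$ if $Y$ is also a supermartingale, and
\begin{equation}\label{rand}
\E\int(S-S')\,dL\le U(S,S').
\end{equation}

\begin{lemm}\label{bench}
For every discounted price $Z$,
\[
V(K)\le V(0)\le\sum_iD(S^i,Z).
\]
If all $x_i=1$, then $R_{ij}(0)\le R_{ij}(K)+4K$ and $P(0)\le P(K)+2dK$.
\end{lemm}

\begin{proof}
By \eqref{bal},
\begin{equation}\label{lagr}
J(L,M)=\sum_i\E\int(\Bs S^i-Z)\,dL^i+\sum_i\E\int(Z-\Bb S^i)\,dM^i.
\end{equation}
This is nonincreasing in $K$, and \eqref{rand} gives the first claim. When $x_i=1$, each of the four legs of a round trip has expected cost at most $K$. Finally, $\sum_{i<j}\omega_{ij}\le d/2$.
\end{proof}

\section{Choice of the Pairs}

In this section we construct the pairs together with a center, which will supply the process $Z$. The first lemma uses the minimax argument familiar from Kirszbraun's extension theorem. In Euclidean space, combined with assignment duality, it recovers \cite[Theorem 4]{PPV}.

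\begin{lemm}\label{obtuse}
Let $\xi_1,\dots,\xi_d$ be points of Euclidean or hyperbolic space. Let $I\subset\{1,\dots,d\}$ be nonempty, and let $\phi_l\in\R$ for $l\in I$. Choose $z$ to minimize $\max_{l\in I}\{\dist(\xi_l,z)^2-\phi_l\}$. If $l=i$ maximizes $\dist(\xi_l,\xi_j)^2-\phi_l$ over $I$, then
\[
\dist(\xi_i,z)^2+\dist(\xi_j,z)^2\le\dist(\xi_i,\xi_j)^2.
\]
\end{lemm}

\begin{proof}
A minimizer exists by coercivity. Call $l$ active if it attains the maximum at $z$. We claim that some active $l$ satisfies
\[
\dist(\xi_l,\xi_j)^2\ge\dist(\xi_l,z)^2+\dist(\xi_j,z)^2.
\]
This is clear if $z$ equals $\xi_j$ or an active $\xi_l$. Otherwise, the angle $\xi_lz\xi_j$ is at least $\pi/2$ for some active $l$, for if all these angles were acute, a small move of $z$ toward $\xi_j$ would lower the maximum. The law of cosines in nonpositive curvature proves the claim. Consequently,
\begin{align*}
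\dist(\xi_i,\xi_j)^2-\phi_i&\ge\dist(\xi_l,z)^2-\phi_l+\dist(\xi_j,z)^2\\
&\ge\dist(\xi_i,z)^2-\phi_i+\dist(\xi_j,z)^2.\qedhere
\end{align*}
\end{proof}

We now require, in addition, that one sphere about $z$ separate the two members of every pair.

\begin{lemm}\label{sep}
For any $\sigma_1,\dots,\sigma_d\in\R^m$ there exist $z\in\R^m$, $t\ge0$ and numbers $\pi_{ij}\ge0$ such that $\sum_j(\pi_{ij}+\pi_{ji})=1$ for every $i$, and such that $\pi_{ij}>0$ implies
\[
|\sigma_i-z|\le t\le|\sigma_j-z|\quad\text{and}\quad|\sigma_i-z|^2+|\sigma_j-z|^2\le|\sigma_i-\sigma_j|^2.
\]
\end{lemm}

\begin{proof}
Put $s_{ij}=|\sigma_i-\sigma_j|^2$ and $\bar s=\max s_{ij}$. Let $\alpha$ range over the vectors in $[0,1]^d$ with sum $d/2$, let $\phi$ range over $[0,\bar s]^d$, and let $z$ range over the convex hull of the $\sigma_i$. Define
\begin{align*}
\Psi_1(\alpha;z)&=\sum_i\alpha_i|\sigma_i-z|^2,\\
\Psi_2(\phi;\alpha)&=\sum_i\alpha_i\phi_i+\sum_j(1-\alpha_j)\max_l(s_{lj}-\phi_l),\\
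\Psi_3(z;\phi)&=\max_l\big(|\sigma_l-z|^2-\phi_l\big).
\end{align*}
Each function is jointly continuous and is convex in its first argument. By Kakutani's fixed point theorem, there is a triple $(\alpha,\phi,z)$ at which each is minimized in its first argument.

The point $z$ minimizes $\Psi_3$ over all of $\R^m$, since projection onto the convex hull does not increase the distance to any $\sigma_l$. Likewise, $\phi$ minimizes $\Psi_2$ over all of $\R^d$. Indeed, adding a constant to all coordinates does not change $\Psi_2$, so we may take the least coordinate of a competitor to be zero. Every maximum in $\Psi_2$ is then nonnegative. Truncating the coordinates at $\bar s$ leaves these maxima unchanged and does not increase the first sum.

Let $\pi\ge0$ maximize $\sum\pi_{ij}s_{ij}$ subject to row sums $\alpha_i$ and column sums $1-\alpha_j$. Then $\sum_j(\pi_{ij}+\pi_{ji})=1$. The dual of this linear program is the minimization of $\Psi_2$. By complementary slackness, $\pi_{ij}>0$ implies that $l=i$ maximizes $s_{lj}-\phi_l$. Lemma~\ref{obtuse} gives the second required inequality.

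Finally, $\alpha_i>0$ and $\alpha_j<1$ imply $|\sigma_i-z|\le|\sigma_j-z|$, since otherwise moving mass from $i$ to $j$ would lower $\Psi_1$. Take $t=\max\{|\sigma_i-z|:\alpha_i>0\}$.
\end{proof}

\section{Stocks with a Common Return Rate}

Let $S$ and $Z$ have parameters $(1,\sigma,q)$ and $(c,z,q)$, where $0<c\le1$. Put
\[
u=\frac{|\sigma-z|^2}{12q},\qquad H_c(u)=D(S,Z).
\]
By \eqref{cosh}, $\cosh r=1+3u$. Let $g(u)=F(r)$. This function is increasing, and $H_1=2g$. Also $H_c(0)=1-c$. For $u>0$, both options in $D(S,Z)$ have the same exponent $\delta$, with $\delta(\delta-1)=1/(6u)$ and $f=g(u)$.

The next lemma is the Pythagorean inequality. It depends on starting the fictitious stock at a suitable price below one.

\begin{lemm}\label{pyth}
If $0\le u\le\theta\le v$ and $c=1/(1+2\theta)$, then
\[
H_c(u)^2+H_c(v)^2\le4g(u+v)^2.
\]
\end{lemm}

\begin{proof}
If $\theta=0$, equality holds. Let $\theta>0$, and put
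\[
p=1-c,\qquad\varepsilon=-\log c,\qquad a=\frac{u}{1+u},\qquad b=\frac{v}{1+v}.
\]
Note that $p^2=4c\sinh^2(\varepsilon/2)$. We proceed in four steps.

\smallskip\noindent
\textbf{Step 1:} \emph{The function $A(w)=4g(w)^2(1+w)/w$ is nondecreasing and exceeds $16/5$.}

With $\cosh r=1+3w$, equation \eqref{Fprime} gives
\[
\frac{d}{dr}\log A=\frac1{\cosh r-1}\Big(r-\frac{3\sinh r}{2+\cosh r}\Big).
\]
This is nonnegative, because $r(2+\cosh r)-3\sinh r$ has nonnegative Taylor coefficients. Moreover, $A(0+)=24/e^2>16/5$. From now on write $A=A(u+v)$, so that $4g(u)^2\le Aa$ and $4g(v)^2\le Ab$.

\smallskip\noindent
\textbf{Step 2:} $H_c(u)^2\le A\big(ca+\frac5{16}p^2\big)$.

By Step 1, it suffices to prove $H_c(u)^2\le4cg(u)^2+p^2$. This is clear for $u=0$. For $u>0$, let $U_+=U(S,Z)$, $U_-=U(Z,S)$ and $\nu=\delta-\frac12$. Lemma~\ref{exch} and the monotonicity of $U_+$ in $c$ give
\[
U_-=g(u)c^\delta\le g(u)\le U_+\le g(u)c^{1-\delta}.
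\]
We claim that $U_+-U_-\le p$. If $c\le(\delta-1)/\delta$, this holds because $U_+=p$. If $c\ge(\delta-1)/\delta$, then
\[
\frac{U_+-U_-}{p}=g(u)\,\frac{\sinh\nu\varepsilon}{\sinh(\varepsilon/2)}.
\]
Since $\nu>\frac12$, this ratio increases with $\varepsilon$. It is thus at most its value at $c=(\delta-1)/\delta$, which is at most one. This proves the claim, and hence
\[
H_c(u)^2=4U_+U_-+(U_+-U_-)^2\le4cg(u)^2+p^2.
\]

\smallskip\noindent
\textbf{Step 3:} $H_c(v)^2\le A\big(cb+\frac3{32}(2+b)p^2\big)$.

Now let $\delta$ and $\nu$ correspond to $v$, so that $\nu^2=\frac14+\frac1{6v}$ and $b\nu^2=(2+b)/12$. By Lemma~\ref{exch}, $H_c(v)\le2g(v)\sqrt c\,\cosh\nu\varepsilon$. Therefore
\[
H_c(v)^2\le4cg(v)^2+g(v)^2p^2\,\frac{\sinh^2\nu\varepsilon}{\sinh^2(\varepsilon/2)}.
\]
The function $e^{-y^2/6}\sinh(y)/y$ decreases for $y>0$, because $\coth y-1/y\le y/3$. Also $\varepsilon^2=\log^2(1+2\theta)\le2\theta\le2v$. It follows that
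\[
\frac{\sinh^2\nu\varepsilon}{\sinh^2(\varepsilon/2)}\le4\nu^2e^{\varepsilon^2/(18v)}\le4\nu^2e^{1/9}\le\frac98\cdot4\nu^2.
\]
Together with $4g(v)^2\le Ab$, this proves the bound.

\smallskip\noindent
\textbf{Step 4:} \emph{Combining the bounds.}

We have $\frac5{16}+\frac3{32}(2+b)\le\frac14(2+b)$ and
\[
4g(u+v)^2=A\,\frac{u+v}{1+u+v}=A\,\frac{a+b-2ab}{1-ab}.
\]
It remains to show that
\[
\Phi(p)=\frac{a+b-2ab}{1-ab}-(1-p)(a+b)-\frac{2+b}4\,p^2\ge0.
\]
The hypothesis $u\le\theta\le v$ says that $2a/(1+a)\le p\le2b/(1+b)$. Since $\Phi$ is concave, we need only check the endpoints. Using $0\le a\le b<1$, we find
\begin{align*}
(1+a)^2\,\Phi\Big(\frac{2a}{1+a}\Big)&=ab(b-a)\frac{1-a^2}{1-ab}-a^2(b-2a)\\
&\ge a\big[(b-a)^2+a^2\big]\ge0,\\
(1+b)^2\,\Phi\Big(\frac{2b}{1+b}\Big)&=b^3-ab(b-a)\frac{1-b^2}{1-ab}\\
&\ge b^3-ab(b-a)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{thmm}\label{main}
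Suppose that $x_i=1$ and $\mu_i=\mu<\rho$ for all $i$. Then, for every $d$ and all volatility vectors,
\[
V(K)\le\sqrt2\,\big(P(K)+2dK\big).
\]
In particular, $P(0)\le V(0)\le\sqrt2\,P(0)$.
\end{thmm}

\begin{proof}
Let $q=\rho-\mu$, and take $z,t,\pi$ from Lemma~\ref{sep}. Put
\[
u_i=\frac{|\sigma_i-z|^2}{12q},\qquad\theta=\frac{t^2}{12q},\qquad c=\frac1{1+2\theta}.
\]
If $\pi_{ij}>0$, then $u_i\le\theta\le u_j$ and $u_i+u_j\le|\sigma_i-\sigma_j|^2/(12q)$. The Cauchy--Schwarz inequality and Lemma~\ref{pyth} give
\[
H_c(u_i)+H_c(u_j)\le2\sqrt2\,g(u_i+u_j)\le\sqrt2\,D(S^i,S^j).
\]
Apply Lemma~\ref{bench} to the process $Z$ with parameters $(c,z,q)$:
\begin{align*}
V(K)\le\sum_iH_c(u_i)&=\sum_{i,j}\pi_{ij}\big(H_c(u_i)+H_c(u_j)\big)\\
&\le\sqrt2\sum_{i,j}\pi_{ij}D(S^i,S^j).
\end{align*}
The diagonal terms of the last sum vanish, and $\omega_{ij}=\pi_{ij}+\pi_{ji}$ is a portfolio of pairs. Hence that sum is at most $P(0)\le P(K)+2dK$.
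\end{proof}

\section{Large Markets}

In this section we solve a symmetric market in the limit $d\to\infty$. Let $R(\lambda)$ denote the value of a round trip in two stocks with initial price one, a common $q$, and parameter $\lambda$. By Lemma~\ref{exch},
\[
R(\lambda)=2\,\frac{(\delta-1)^{\delta-1}}{\delta^\delta}\,\Bs^\delta\Bb^{1-\delta},\qquad\delta=\frac12+\sqrt{\frac14+\frac q\lambda}.
\]

\begin{thmm}\label{large}
Let $x_i=1$, $q_i=q$ and $\sigma_i\cdot W=\gamma W^0+\sigma W^i$, where $\gamma\in\R$, $\sigma>0$, and $W^0,\dots,W^d$ are independent. For every $K\in[0,1)$,
\[
P(K)=\frac d2R(\sigma^2),\qquad V(K)\le\frac d2R(2\sigma^2),\qquad\lim_{d\to\infty}\frac{V(K)}d=\frac12R(2\sigma^2).
\]
Consequently, the constant $\sqrt2$ in Theorem~\ref{main} cannot be lowered.
\end{thmm}

\begin{proof}
Every pair has $\lambda=\sigma^2$, and the weights $\omega_{ij}=1/(d-1)$ have the largest possible total $d/2$. This gives $P(K)$.

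Let $\delta$ correspond to $\lambda=2\sigma^2$, and define $\eta,\kappa,k$ and $c$ by
\begin{gather*}
\eta=2\delta-1,\qquad\kappa=q+\frac{\sigma^2}2=\frac{\eta^2\sigma^2}2,\qquad e^{2k}=\frac{\Bb}{\Bs}\cdot\frac{\eta+1}{\eta-1},\\
c=\Bs e^k(1-1/\eta)=\Bb e^{-k}(1+1/\eta).
\end{gather*}
The functions $(\Bs e^y-c)e^{-\eta y}$ and $(c-\Bb e^{-y})e^{-\eta y}$ both attain their maxima at $y=k$. Call these maxima $C_+$ and $C_-$. They are positive, and the equality case of Lemma~\ref{exch} gives
\begin{equation}\label{Cpm}
C_++C_-=(\Bs e^k-\Bb e^{-k})e^{-\eta k}=\tfrac12R(2\sigma^2).
\end{equation}

\smallskip\noindent
\textbf{Step 1:} \emph{The upper bound.}

Write $S^i_t=G_te^{-\kappa t+\sigma W^i_t}$, where $G_t=\exp(\gamma W^0_t-\gamma^2t/2)$, and let $Z_t=cG_te^{-\kappa t}$. Then
\[
\Bs S^i_t-Z_t\le C_+G_te^{-\kappa t+\eta\sigma W^i_t},\qquad Z_t-\Bb S^i_t\le C_-G_te^{-\kappa t-\eta\sigma W^i_t}.
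\]
The right sides are positive martingales. By \eqref{layer} and \eqref{lagr}, $V(K)\le d(C_++C_-)$.

\smallskip\noindent
\textbf{Step 2:} \emph{The lower bound.}

Let $T_i^\pm$ be the first time at which $\sigma W^i=\pm k$, so that $\E e^{-\kappa T_i^\pm}=e^{-\eta k}$. Fix $\varepsilon>0$ and $n\ge1$, and put
\[
I_l^\pm=\{i:(l-1)\varepsilon<T_i^\pm\le l\varepsilon\},\qquad1\le l\le n.
\]
First ignore the balance constraint. At time $l\varepsilon$, sell the stocks in $I_l^+$ and buy those in $I_l^-$. If $\hat T$ denotes $T=T_i^\pm$ rounded up to the grid, then
\[
\E\big[S^i_{\hat T};\,T\le n\varepsilon\big]=e^{\pm k}\,\E\big[e^{-\kappa T-q(\hat T-T)};\,T\le n\varepsilon\big].
\]
So the reward per stock does not depend on $d$, and it tends to \eqref{Cpm} as $\varepsilon\to0$ and $n\varepsilon\to\infty$.

To restore \eqref{bal}, cancel at each date the surplus orders on the longer side, say those with the highest indices. By symmetry, $|I_l^+|-|I_l^-|$ is a sum of $d$ independent centered variables bounded by one. The expected number of canceled orders at that date is thus at most $\sqrt d$. By the Cauchy--Schwarz inequality, the reward changes by at most
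\[
\Bb\sum_{l=1}^nd^{1/4}\Big(d\,\E\big[(S^1_{l\varepsilon})^2\big]\Big)^{1/2}=O(d^{3/4}).
\]
Divide by $d$ and let $d\to\infty$. Then let $\varepsilon\to0$ and $n\varepsilon\to\infty$.

\smallskip\noindent
\textbf{Step 3:} \emph{Sharpness.}

For $K=0$, equation \eqref{cosh} and Lemma~\ref{dist} give $R(\lambda)\sim\frac2e\sqrt{\lambda/q}$ as $\lambda\to0$. Hence $R(2\sigma^2)/R(\sigma^2)\to\sqrt2$ as $\sigma\to0$.
\end{proof}

The parameter $2\sigma^2$ is that of a pair driven by $\sigma W^i$ and $-\sigma W^i$. A large market therefore does as well, to leading order, as if each stock had a partner whose own noise was the mirror image of its own.

\section{General Return Rates and Transaction Costs}

We now allow the return rates to differ. Let $r_{ij}$ be the hyperbolic distance \eqref{cosh} between stocks $i$ and $j$, and let $\Delta=\max r_{ij}$. By \eqref{band}, $\Delta$ is small when all no-trade bands are narrow.

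\begin{thmm}\label{hyp}
Let $d$ be even and $x_i=1$ for all $i$. Divide the stocks into two equal groups in any way. Let $\mathcal M$ be a perfect matching between the groups that maximizes $\sum_{ij\in\mathcal M}r_{ij}^2$. Then
\[
V(K)\le\sqrt2\,e^{\Delta^2/6}\Big(\sum_{ij\in\mathcal M}R_{ij}(K)+2dK\Big).
\]
\end{thmm}

\begin{proof}
Let $I$ be the first group and $\xi_i=(\sigma_i,\sqrt{2q_i})$. Assignment duality gives numbers $\phi_l$ such that, whenever $i\in I$ is matched to $j$, the index $l=i$ maximizes $r_{lj}^2-\phi_l$ over $I$. Take $z$ from Lemma~\ref{obtuse}, and let $Z$ be the discounted price represented by $z$, with $Z_0=1$. For $ij\in\mathcal M$, Lemmas~\ref{dist} and \ref{obtuse} give
\begin{align*}
D(S^i,Z)+D(S^j,Z)&\le\frac2e\big(\dist(\xi_i,z)+\dist(\xi_j,z)\big)\\
&\le\frac{2\sqrt2}e\,r_{ij}\le\sqrt2\,e^{\Delta^2/6}R_{ij}(0).
\end{align*}
Sum over $\mathcal M$ and apply Lemma~\ref{bench}.
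\end{proof}

The last theorem shows that neither the assumption on the return rates nor the additive term can be removed from Theorem~\ref{main}.

\begin{thmm}\label{worst}
Fix $d\ge2$ and $K\in[0,1)$. Taking the supremum over all markets of $d$ stocks with $P(K)>0$, we have
\[
\sup\frac{V(K)}{P(K)}=\begin{cases}2-2/d,&K=0,\\ d-1,&K>0.\end{cases}
\]
In both cases the supremum is approached with all $x_i=1$. For $K>0$ it is approached by independent, identically distributed stocks.
\end{thmm}

\begin{proof}
The weights $\omega_{ij}=1/(d-1)$ show that
\begin{equation}\label{avg}
\sum_{i<j}R_{ij}(K)\le(d-1)P(K).
\end{equation}

\smallskip\noindent
\textbf{Step 1:} \emph{The upper bound for $K=0$.}

Apply Lemma~\ref{bench} with $Z=S^j$ and average over $j$. This gives $V(0)\le\frac2d\sum_{i<j}R_{ij}(0)$. Now use \eqref{avg}.

\smallskip\noindent
\textbf{Step 2:} \emph{The lower bound for $K=0$.}

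Fix distinct volatility vectors, take $x_i=1$ and $q_i=n^{2i}$, and let $n\to\infty$. For $i<j$ we have $U(S^i,S^j)\le1$. Also $U(S^j,S^i)=F(\ell)$, where $q_j(e^\ell-1)\le\lambda+q_i$ by \eqref{ell}, so that $\ell\to0$. Hence $P(0)\le d/2+o(1)$.

For each $i<d$, sell stock $i$ and buy stock $i+1$ at time $n^{-2i-1}$. This strategy earns $(d-1)(e^{-1/n}-e^{-n})$, which tends to $d-1$.

\smallskip\noindent
\textbf{Step 3:} \emph{The upper bound for $K>0$.}

Given a strategy, let $N=\sum_iL^i=\sum_jM^j$. Choose nonnegative optional densities $l^i=dL^i/dN$ and $m^j=dM^j/dN$ \cite[I.3.13]{JS}, and put $L^{ij}=\int l^im^j\,dN$. Then $\sum_jL^{ij}=L^i$ and $\sum_iL^{ij}=M^j$, so
\[
J(L,M)=\sum_{i,j}\E\int(\Bs S^i-\Bb S^j)\,dL^{ij}.
\]
The diagonal terms are nonpositive, and $L^{ij}\le1$. By \eqref{rand}, $J\le\sum_{i<j}R_{ij}(K)$. Again use \eqref{avg}.

\smallskip\noindent
\textbf{Step 4:} \emph{The lower bound for $K>0$.}

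Take the market of Theorem~\ref{large} with $\gamma=0$, and let $\sigma\to0$. Let $\delta$ correspond to $\lambda=\sigma^2$, so that $\delta\to\infty$. Put
\[
k_0=\log\frac\Bb\Bs>0,\qquad k=k_0+\log\frac\delta{\delta-1},\qquad T=\frac{3k_0}{4\sigma^2\delta}.
\]
Let $\tau$ be the first time at which some $\log(S^i/S^j)=\sigma(W^i-W^j)$ reaches $k$. Let $E_{ij}$ be the event that $\tau\le T$ and that $(i,j)$ is the only ordered pair at this level at time $\tau$. On $E_{ij}$, sell stock $i$ and buy stock $j$ at time $\tau$. Make no other trades.

By Lemma~\ref{exch}, the payoff on $E_{ij}$ is $\frac12R(\sigma^2)N^{ij}_\tau$, where $N^{ij}=(S^i)^\delta(S^j)^{1-\delta}$ is a martingale with mean one. Let $\mathbb P^{ij}$ be the measure with density $N^{ij}_T$. Then
\[
V(K)\ge\tfrac12R(\sigma^2)\sum_{i\ne j}\mathbb P^{ij}(E_{ij}).
\]
Under $\mathbb P^{ij}$, the processes $\sigma W^i$ and $\sigma W^j$ have drifts $\sigma^2\delta$ and $-\sigma^2(\delta-1)$, and the others have no drift. Their martingale parts tend to zero uniformly on $[0,T]$ in probability, since $\sigma^2T\to0$. By time $T$, the accumulated drift of $\log(S^i/S^j)$ tends to $3k_0/2$. That of every other log-ratio is at most $3k_0/4$ throughout $[0,T]$. Since $k\to k_0$, we get $\mathbb P^{ij}(E_{ij})\to1$. As $P(K)=\frac d2R(\sigma^2)$, it follows that $\liminf V(K)/P(K)\ge d-1$.
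\end{proof}

We have not determined the best constant in Theorem~\ref{main} for a fixed $d\ge3$, or for a common return rate with unequal initial prices. Nor do we know whether, for even $d$, disjoint pairs always achieve the exact constant $\sqrt2$ of that theorem.

\section{A Numerical Example}

We use the Walmart and Target parameters of \cite{CTZ}, which give $\lambda=0.016271$, $q_1=0.40304$ and $q_2=0.35653$. By \eqref{cosh}, the two stocks are at distance $r=0.2156$. Thus $e^{2r}=1.539$, in agreement with \eqref{band} and the ratio $1.31911/0.85698$ of the thresholds reported there for $K=0$. Consider any even number of stocks, with initial price one, whose mutual distances are at most this $r$. Then $e^{\Delta^2/6}<1.008$. By Theorem~\ref{hyp}, disjoint fixed pairs earn at least $70\%$ of the optimal reward when $K=0$.

Next consider the market of Theorem~\ref{large}, with $\sigma^2=0.016271$ and the average value $q=0.379785$. Table~\ref{tab} gives the reward per two stocks as $d\to\infty$. At the cost $K=0.001$ used in \cite{CTZ}, changing partners raises the reward by about $41\%$. Higher costs lower both rewards, and the relative advantage of changing partners grows.

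\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$K$ & $0$ & $0.001$ & $0.01$ & $0.05$\\ \hline
Fixed pairs, $R(\sigma^2)$ & $0.1518$ & $0.1503$ & $0.1377$ & $0.0932$\\ \hline
Changing partners, $R(2\sigma^2)$ & $0.2139$ & $0.2124$ & $0.1996$ & $0.1512$\\ \hline
Ratio & $1.409$ & $1.413$ & $1.449$ & $1.622$\\ \hline
\end{tabular}
\caption{Limiting rewards for several values of $K$}\label{tab}
\end{table}

\end{document}
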